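\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}{\frac1T\sum_{t=1}^T}

\begin{document}
\title{\bf A Sharp Limit on Trial Length for Off-Policy Estimation of Long-Term Average Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mobile health trials often follow a few participants over many decision times, with randomization probabilities that may depend on each participant's history. Liao, Klasnja and Murphy showed how to use such data to estimate the long-term average outcome of a target policy. Their theory lets the number of participants, $n$, grow with the trial length, $T$, fixed, and their variance formula is of order $1/(nT)$. We determine how far $T$ can grow before this accuracy becomes unattainable. For Sobolev-type classes with entropy exponent $\alpha\in(0,1)$, the limit is $T\asymp n^{1/\alpha}$. Below it, we give confidence intervals with the same variance formula, without assuming that the observed trajectories mix. Above it, no estimator has mean squared error $O(1/(nT))$. The lower bound holds with a fully observed state, a geometrically mixing target policy, a bounded density ratio, and known randomization probabilities between $0.49$ and $0.51$. The cause is the memory of the randomization: order $T^\alpha$ participants are needed in general, whereas order $\log T$ suffice under time-invariant Markovian randomization.
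\end{abstract}

\section{Introduction}

In mobile health (mHealth), participants are expensive and decision times are cheap. The first HeartSteps study, analyzed by Liao, Klasnja and Murphy (2021; henceforth LKM), provided data on $n=37$ people at up to $T=210$ decision times, and a study with about $2{,}000$ decision times was planned. LKM estimate the long-term average of a proximal outcome under a target policy. A distinctive feature of their theory is that the behavior policy, which randomizes the treatments, may depend on a participant's entire history. Mixing is assumed only for the target policy.

LKM prove asymptotic normality for fixed $T$, and they observe that the asymptotic variance decreases with $T$. This suggests that a longer trial can make up for a small number of participants. We find the point at which it stops doing so. Let the function classes have metric entropy of order $\epsilon^{-2\alpha}$. In a Sobolev-type version of the LKM model, we show that the minimax mean squared error is of order
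\begin{equation}\label{rate}
\frac1{nT}+\frac1{n^{1+1/\alpha}} .
\end{equation}
The second term dominates once $T$ exceeds $n^{1/\alpha}$.

One might expect that term to disappear if the randomization probabilities are kept away from zero, since every participant then follows the rapidly mixing target policy part of the time. We prove that it does disappear for Markovian behavior policies. Our main result is that the threshold $n^{1/\alpha}$ persists for history-dependent policies, \emph{however narrow the interval around $1/2$ to which the probabilities are confined}. In our example a fair coin spreads each participant over the state space. A slightly biased coin with memory keeps each participant, for most of the trial, at a few states of their own. The pooled state distribution is well spread in both cases, and the assumptions of LKM involve the behavior policy only through positivity and that distribution.

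Section~\ref{sec:setup} describes the setting and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:est} constructs an estimator, whose properties are given in Section~\ref{sec:theory}. Section~\ref{sec:lower} presents the example and the lower bound. Section~\ref{sec:disc} discusses what remains open. All proofs are in the Supplements.

\section{Distributional Assumptions and Goal}\label{sec:setup}

We observe $n$ independent copies of a trajectory $(S_1,A_1,\dots,S_T,A_T,S_{T+1})$, with actions in a finite set $\mathcal A$. Write $Z_t=(S_t,A_t)$. Given the past, $S_{t+1}$ is drawn from a time-homogeneous kernel that depends only on $Z_t$. The reward $R_{t+1}$ is a known function of $(Z_t,S_{t+1})$, and $r(z)=\EE(R_{t+1}\mid Z_t=z)$. The action $A_t$ is drawn with known positive probabilities $\pi^b_t(\cdot\mid H_t)$, where $H_t=(S_1,A_1,\dots,S_t)$.

Fix a Markovian target policy $\pi$. For a state-action function $F$, let
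\[
F(s,\pi)=\sum_a\pi(a\mid s)F(s,a),\qquad (\cP F)(z)=\EE\{F(S_{t+1},\pi)\mid Z_t=z\}.
\]
Let $d^\pi$ be the stationary state-action law under $\pi$. The goal is to estimate the average reward $\eta^\pi=d^\pi(r)$. The relative value function is $Q^\pi=\sum_{t\ge0}(\cP^tr-\eta^\pi)$.

Let $\bar d_T$ be the average of the laws of $Z_1,\dots,Z_T$ in the trial. We write $\norm\cdot$ and $\ip\cdot\cdot$ for the norm and inner product of $L_2(\bar d_T)$, and $w$ for the density of $d^\pi$ with respect to $\bar d_T$. Put
\[
\varepsilon_t=R_{t+1}+Q^\pi(S_{t+1},\pi)-\eta^\pi-Q^\pi(Z_t),\qquad
\sigma^2=\Var\Big\{\avg w(Z_t)\varepsilon_t\Big\}.
\]
For fixed $T$, LKM obtain a squared Bellman error of order $n^{-1/(1+\alpha)}$ (their Theorem~1) and an estimator of $\eta^\pi$ that is asymptotically normal with variance $\sigma^2/n$ (their Theorem~2). The $\varepsilon_t$ are martingale differences. Hence $\sigma^2=O(1/T)$ for every behavior policy, as long as $w$ and $\varepsilon_t$ are bounded. We ask for which pairs $(n,T)$ the variance $\sigma^2/n$ can be attained.

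\section{Related Work}\label{sec:related}

Several methods give inference at the rate $(nT)^{-1/2}$ when $T$ grows. Shi et al.\ (2022) allow either $n$ or $T$ to diverge, under a fixed Markovian behavior policy whose chain is geometrically ergodic. Kallus and Uehara (2022) also assume that long trajectories mix, as do Chen and Qi (2022) in their study of minimax rates for the value function. Our upper bounds make no such assumption. Our lower bound shows that mixing of the target policy, positivity and a bounded density ratio together cannot replace it.

Tu, Frostig and Soltanolkotabi (2024) study linear regression from many non-mixing trajectories under a small-ball condition. They find a change of regime when the number of trajectories reaches the dimension, and their hard instance is a marginally unstable linear system. Hu and Wager (2023) prove slower than parametric rates for the average reward when part of the state is hidden. Jajoo (2026) and Luo et al.\ (2026) give exponential lower bounds under history-dependent behavior policies, again with hidden states. In our example the state is fully observed.

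The rate \eqref{rate} is known in numerical integration. It is the minimax rate for integrating a smooth function from $n$ random evaluations with noise variance $1/T$ (Blanchet et al., 2023), and its second term goes back to Bakhvalov (1959). The last step of our lower bound is the random bump argument of that literature. What is new is that a positively randomized trial of a rapidly mixing policy can be this uninformative, and that the same rate is attainable with unknown dynamics. The example uses the rotations of Lubotzky, Phillips and Sarnak (1986, 1987). Its behavior policy is a version on a tree of the biased coin of Efron (1971). The power of a weak controller over a random walk was studied by Azar et al.\ (1996).

Our estimator combines existing tools. These are the coupled equations of LKM, the doubly robust correction (Kallus and Uehara, 2022; Liao et al., 2022), separate samples for the two nuisance functions (Newey and Robins, 2018), gradient descent on a squared mean residual (Sutton, Szepesv\'ari and Maei, 2008), and coarse-to-fine iteration (Bornemann and Deuflhard, 1996).

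\section{Estimator for Off-Policy Evaluation}\label{sec:est}

Let $\lambda$ be the product of a known probability measure on the states and the uniform law on $\mathcal A$. Let $(\phi_j)_{j\ge1}$ and $(\psi_j)_{j\ge1}$ be orthonormal sequences in $L_2(\lambda)$, not necessarily complete, with $\phi_1=1$. For $\alpha\in(0,1)$ define
\[
\cF=\Big\{F=\sum_jf_j\phi_j:\ J_1^2(F)=\sum_jj^{1/\alpha}f_j^2<\infty\Big\},
\]
and define $(\cG,J_2)$ in the same way from $(\psi_j)$. Sobolev spaces of order $k$ on the product of a $d$-dimensional torus or sphere with a finite set have this form, with $\alpha=d/(2k)$.

It is convenient to store the average reward in the free additive constant of the relative value function. Set $F^\pi=Q^\pi-\lambda(Q^\pi)+\eta^\pi$ and
\[
BF=\lambda(F)+F-\cP F,\qquad \Delta_tF=\lambda(F)+F(Z_t)-F(S_{t+1},\pi).
\]
The Bellman error of the pair $(\lambda(F),F)$ is then $r-BF$. By the Bellman equation and the stationarity of $d^\pi$,
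\begin{equation}\label{ident}
BF^\pi=r,\qquad \lambda(F^\pi)=\eta^\pi,\qquad R_{t+1}=\Delta_tF^\pi+\varepsilon_t,\qquad \ip w{BF}=\lambda(F).
\end{equation}

For a dimension $m$ and a fixed integer $L$, let $\Phi=(\phi_1,\dots,\phi_m)^\top$, $\Psi=(\psi_1,\dots,\psi_{Lm})^\top$ and $\Psi_t=\Psi(Z_t)$. For a batch of participants, let $\hat M$, $\hat b^F$ and $\hat b^w$ be the batch averages of
\[
\avg\begin{pmatrix}\Psi_t\Psi_t^\top&\Psi_t(\Delta_t\Phi)^\top\\(\Delta_t\Phi)\Psi_t^\top&0\end{pmatrix},\qquad
\avg\begin{pmatrix}\Psi_tR_{t+1}\\0\end{pmatrix},\qquad
\begin{pmatrix}0\\\lambda(\Phi)\end{pmatrix}.
\]
The system $\hat M\theta=\hat b^F$ is the first-order condition for minimizing the projected Bellman error, and the second block of $\theta$ estimates the coefficients of $F^\pi$. In the system $\hat M\theta=\hat b^w$, the first block estimates the coefficients of $w$. We solve each system by steps of the form
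\begin{equation}\label{step}
\theta\leftarrow\theta+\gamma\hat M'(\hat b-\hat M\theta),
\end{equation}
where $\hat M'$ and $(\hat M,\hat b)$ come from two fresh batches.

To reach a final dimension $2^I$, start at $\theta=0$. For $i=0,\dots,I$, take $\nu$ steps with $m=2^i$ and batch size $N_i=\lceil n2^{i-I}/(24\nu)\rceil$. Pad both blocks of $\theta$ with zeros whenever $m$ doubles. The final dimension is the largest power of two not exceeding
\[
c_1\min\{(nT)^{\alpha/(1+\alpha)},\,n\tau\}\quad\text{for }\hat F,\qquad c_1(n\tau)^\alpha\quad\text{for }\hat w.
\]
Here $\tau=1$, except for Markovian behavior policies, where we take $\tau=T$. The constants $L,\gamma,\nu,c_1$ are chosen in Supplement~A.

Split the participants into three equal folds, discarding at most two participants. Compute $\hat F$ from one fold and $\hat w$ from another. For each participant $i$ in the third, set
\[
\hat\eta_i=\lambda(\hat F)+\avg\hat w(Z^i_t)\{R^i_{t+1}-\Delta^i_t\hat F\}.
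\]
Rotate the roles of the folds. Let $\hat\eta$ and $\hat\sigma^2$ be the sample mean and sample variance of all the $\hat\eta_i$.

\section{Theoretical Results}\label{sec:theory}

\begin{assumption}\label{a1}
(i) $|R_{t+1}|\le C_0$. (ii) Each of $S_1,\dots,S_{T+1}$ has density at most $C_0$ with respect to the state marginal of $\lambda$, and $\bar d_T\ge\lambda/C_0$. (iii) For every $m$, $\sup_z\sum_{j\le m}\{\phi_j^2(z)+\psi_j^2(z)\}\le C_0m$.
\end{assumption}

Parts (ii) and (iii) are usual in series estimation, and LKM do not impose them. They concern marginal laws only and say nothing about dependence over time. The next condition is Assumption~7 of LKM.

\begin{assumption}\label{a2}
For some $\beta<1$, $\norm{\cP^tF-d^\pi(F)}\le C_0\beta^t\norm F$ for all $F\in L_2(\bar d_T)$ and $t\ge1$.
\end{assumption}

Let $\Pi$ be the orthogonal projection in $L_2(\bar d_T)$ onto the closure of $\cG$.

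\begin{assumption}\label{a3}
(i) $F^\pi\in\cF$ and $J_1(F^\pi)\le C_0$. (ii) For some $\kappa>0$ and all $F\in\cF$, we have $\Pi BF\in\cG$, $J_2(\Pi BF)\le C_0J_1(F)$ and $\norm{\Pi BF}\ge\kappa\norm{BF}$. (iii) $w\in\cG$ and $w=Bu$ for some $u\in\cF$, with $J_2(w)+J_1(u)\le C_0$.
\end{assumption}

These are our versions of LKM's Assumptions 3(ii), 4(iii), 5(i) and 6. In their notation, $w=\norm w^2e^\pi$ and $u=\norm w^2\{1-q^\pi+\lambda(q^\pi)\}$. As in their paper, the Bellman error need not belong to $\cG$. Unless stated otherwise, the constants $c$, $C$ and those hidden in $\lesssim$ depend only on $(\alpha,\beta,\kappa,C_0,|\mathcal A|)$. Write
\[
\Gamma=T/n^{1/\alpha}.
\]

\begin{theorem}[Convergence Rates]\label{t1}
Suppose Assumptions \ref{a1}--\ref{a3} hold and $n\ge C$. For every $T$ and every behavior policy,
\[
\EE\norm{r-B\hat F}^2\lesssim(nT)^{-1/(1+\alpha)}+n^{-1/\alpha},\qquad
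\EE(\hat\eta-\eta^\pi)^2\lesssim(nT)^{-1}+n^{-1-1/\alpha}.
\]
\end{theorem}

The second bound equals $(1+\Gamma)/(nT)$. Up to constants, the first is this quantity raised to the power $1/(1+\alpha)$.

\begin{theorem}[Asymptotic Distribution]\label{t2}
Consider a sequence of trials satisfying Assumptions \ref{a1}--\ref{a3} with fixed constants, in which $n\to\infty$ and $T\sigma^2$ is bounded away from zero. If $\Gamma\to0$, then $\sqrt n(\hat\eta-\eta^\pi)/\sigma\Rightarrow N(0,1)$ and $\hat\sigma/\sigma\to1$ in probability.
\end{theorem}

Thus the variance formula of LKM remains attainable for all $T=o(n^{1/\alpha})$. If the behavior policy has no memory, $T$ may be exponentially larger.

\begin{theorem}[Markovian Randomization]\label{t3}
Suppose in addition that $\pi_t^b(a\mid H_t)=\pi^b(a\mid S_t)\ge p_{\min}>0$, and let the constants also depend on $p_{\min}$. Take $\tau=T$ and suppose $n\ge C\log(2T)$. Then Theorem~\ref{t1} holds without the terms $n^{-1/\alpha}$ and $n^{-1-1/\alpha}$, and Theorem~\ref{t2} holds without the condition $\Gamma\to0$.
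\end{theorem}

Theorem~\ref{t3} assumes neither stationarity nor mixing of the behavior chain. The variance bound that it needs is derived from Assumptions \ref{a1} and \ref{a2} and positivity.

\section{Lower Bound: A Trial with a Nearly Fair Coin}\label{sec:lower}

Let $\mathbb S$ be the unit sphere in $\mathbb R^3$ with the uniform law. Let $U_{\pm1},U_{\pm2},U_{\pm3}$ be the rotations through $\pm\arccos(-3/5)$ about the three coordinate axes. Lubotzky, Phillips and Sarnak (1986, 1987) proved that
\begin{equation}\label{lps}
\Big\|\frac16\sum_jv\circ U_j\Big\|_{L_2(\mathbb S)}\le\frac{\sqrt5}3\norm v_{L_2(\mathbb S)}\qquad\text{whenever }\int v=0.
\end{equation}
Let $\cH$ be the Sobolev space of order $1/\alpha$ on $\mathbb S$. The only unknown in the example is a function $f$ with $\norm f_\cH\le1$ and $\norm f_\infty\le1/2$.

\paragraph{Dynamics.}
Fix an integer $K\ge1$. The state is $(x,j,\ell,y)$. It consists of a position $x\in\mathbb S$, a label $j\in\{\pm1,\pm2,\pm3\}$, a counter $\ell\in\{1,\dots,K\}$ and an outcome $y\in\{\pm1\}$. The action is binary.
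\begin{itemize}
\item Action 1 raises $\ell$ by one. If $\ell=K$, it instead replaces $(x,j)$ by $(U_jx,-j)$.
\item Action 0 lowers $\ell$ by one. If $\ell=1$, it instead redraws $j$ uniformly.
\end{itemize}
The position is then jittered uniformly within a cap of radius $\varsigma\ge0$. Finally a new outcome is drawn, with mean equal to $f$ at the new position, and this outcome is the reward. Initially $(x,j,\ell)$ is uniform and $y$ has mean $f(x)$. The target policy tosses a fair coin, so $\eta^\pi=\int f$.

\paragraph{Behavior policy.}
The policy keeps a stack of labels, initially empty. When action 1 is taken at $\ell=K$ with label $j$, it removes the top entry if that entry is $-j$, and otherwise it adds $j$. The stack thus lists the rotations that have not been undone. For a parameter $p\in(0,1/2)$,
\[
\pi_t^b(1\mid H_t)=\begin{cases}1/2&\text{if the stack is empty},\\1-p&\text{if the top entry is }-j_t,\\p&\text{otherwise}.\end{cases}
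\]
The policy leans toward undoing the latest rotation. It never looks at positions or outcomes.

We take $\lambda$ uniform. For $\phi_j=\psi_j$ we take products of spherical harmonics with an orthonormal basis for the finite coordinates, ordered by degree. Define
\[
\rho=5\Big(\frac p{1-p}\Big)^{2K},\qquad\Lambda=5^{1+1/\alpha},\qquad
\vartheta=\frac{\log\Lambda}{\log(\Lambda/\rho)},\qquad
\Upsilon=\frac{(1+\Gamma)^{1-\vartheta}}{nT}.
\]

\begin{theorem}[Lower Bound]\label{t4}
There are constants $C_0,C,c>0$, depending only on $(\alpha,K)$, such that the following holds for all $n,T\ge1$, all $p$ with $\rho\le1/2$, and all $0\le\varsigma\le c(nT)^{-2}$.

(i) For every $f$, the trial satisfies Assumptions \ref{a1}--\ref{a3} with $\kappa=1$ and $\beta=1-c_*/K^2$, where $c_*>0$ is an absolute constant. Moreover $3/4\le T\sigma^2\le C$.

(ii) For any estimators $\check\eta\in\mathbb R$ and $\check F\in L_2(\lambda)$,
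\[
\sup_f\Pr\{(\check\eta-\eta^\pi)^2\ge c\Upsilon\}\ge\frac35,\qquad
\sup_f\EE\norm{r-B\check F}^2\ge c\,\Upsilon^{1/(1+\alpha)}.
\]
\end{theorem}

With $\varsigma=0$, neither the family of dynamics nor the behavior policy depends on $(n,T)$. With $\varsigma>0$ there is a bounded transition density, so the target chain converges from every initial state. Balls of $\cH$ have sup-norm entropy of order $\epsilon^{-2\alpha}$ (Birman and Solomjak, 1967). The example therefore also meets Assumptions 1--7 of LKM, with their boundedness and entropy conditions read as conditions on balls of the classes.

\begin{corollary}[Sharp Threshold]\label{c1}
(i) For every $p<1/2$ and $\vartheta_0\in(0,1)$, there is a family of trials satisfying Assumptions \ref{a1}--\ref{a3} with fixed constants, with all randomization probabilities in $[p,1-p]$, whose minimax mean squared error for $\eta^\pi$ lies between
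\[
c\,\frac{(1+\Gamma)^{1-\vartheta_0}}{nT}\qquad\text{and}\qquad C\,\frac{1+\Gamma}{nT}.
\]
In particular, it is $O(1/(nT))$ if and only if $T=O(n^{1/\alpha})$.

(ii) Take the state space above with $K=1$, and allow all trials with positive randomization probabilities that satisfy Assumptions \ref{a1}--\ref{a3} with the constants of Theorem~\ref{t4}. Over this model, both bounds in Theorem~\ref{t1} are the minimax rates.
\end{corollary}

For (i), choose $K$ so large that $\rho\le1/2$ and $\vartheta\le\vartheta_0$. For (ii), choose $p$ with $\rho\le1/(2T)$, which gives $(1+\Gamma)^\vartheta\le\Lambda$. The upper bounds come from Theorem~\ref{t1}, or from the zero estimator when $n<C$.

Theorem~\ref{t4} also applies to the midpoint of a confidence interval. Every uniformly valid $95\%$ interval is, for some $f$ and with probability at least $1/2$, longer than $\sigma/\sqrt n$ by a factor of order $(1+\Gamma)^{(1-\vartheta)/2}$. Yet if the same dynamics are randomized by a fair coin, Theorem~\ref{t3} applies and order $\log T$ participants suffice.

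The next bound shows how much bias the coin needs. It adapts the partial-history importance weighting of Hu and Wager (2023) to the present assumptions.

\begin{proposition}\label{p1}
Suppose Assumptions \ref{a1} and \ref{a2} hold and $\sum_a\pi(a\mid S_t)^2/\pi_t^b(a\mid H_t)\le\chi$ for all $t$. For each $1\le k<T$, some estimator has mean squared error $\lesssim\beta^{2k}+k\chi^k/(nT)$.
\end{proposition}

For fixed $p$ and $n$, the error therefore tends to zero as $T\to\infty$, so $\vartheta_0$ cannot be zero in Corollary~\ref{c1}(i). Now let the target be a fair coin, let the probabilities lie within $\delta\le1/4$ of $1/2$, and let $n=T^{o(1)}$. We may take $\chi=(1-4\delta^2)^{-1}$, and Proposition~\ref{p1} gives a risk of at most
\[
T^{-1+O\{\delta^2/(1-\beta)\}+o(1)}.
\]
In the example with $p=1/2-\delta$ and $8K\delta\ge\log10$, we have $\rho\le1/2$ and $\vartheta\le\log\Lambda/(8K\delta)$. Theorem~\ref{t4} then gives a risk of at least
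\[
T^{-O(\sqrt{1-\beta}/\delta)-o(1)}.
\]
Hence history dependence costs little in the exponent when $\delta\ll\sqrt{1-\beta}$, and it can remove almost all the benefit of a long trial when $\delta\gg\sqrt{1-\beta}$.

\section{Discussion}\label{sec:disc}

Under history-dependent randomization, time can replace participants up to $T\asymp n^{1/\alpha}$ and in general no further. This is a worst-case statement. The example has nearly deterministic transitions in one coordinate, and its constants deteriorate as $p\to1/2$. It casts no doubt on the HeartSteps analysis, where the randomization probability was constant at available times.

Three questions remain open. Beyond the threshold, we have not found the exact exponent for a fixed pair $(p,\beta)$. We do not know how long a trial the original coupled estimator of LKM can tolerate, although Theorem~\ref{t4} limits it along with every other estimator. Finally, our estimator is tuned using the constants of the model, and a data-driven version would be needed in practice.

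\section*{Supplement A: Proofs of Theorems \ref{t1} and \ref{t2}}

We treat both values of $\tau$ together. Assume $n\ge C\log(2\tau)$, and assume that for every function $h$, with $h_t=h(Z_t,S_{t+1})$,
\begin{equation}\label{var}
\Var\Big(\avg h_t\Big)\lesssim\frac1\tau\cdot\avg\EE h_t^2 .
\end{equation}
For $\tau=1$ this is Jensen's inequality. Supplement~B proves it for $\tau=T$ in the Markovian case.

By Assumption~\ref{a1}(ii), $\norm\cdot$ is equivalent to the $L_2(\lambda)$ norm and $\EE(\Delta_tF)^2\lesssim\norm F^2$. Summing Assumption~\ref{a1}(iii) over dyadic blocks gives $\sum_jj^{-1/\alpha}\phi_j^2\lesssim1$, because $\alpha<1$. Hence $\norm F_\infty\lesssim J_1(F)$. Let $F_m$ denote the first $m$ terms of the expansion of $F$, and put $a_m=m^{-1/(2\alpha)}$. Then $\norm{F-F_m}\lesssim a_mJ_1(F)$. The same facts hold in $\cG$. We identify finite expansions with their coefficient vectors and write $|\cdot|$ for the Euclidean norm.

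\begin{lemma}\label{l1}
We have $\norm{BF}\asymp\norm F$ on $L_2(\bar d_T)$. If $L$ is a large enough constant, the singular values of $M=\EE\hat M$ lie in a fixed interval $[s_-,s_+]\subset(0,\infty)$ for all $m$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $\norm{BF}\lesssim\norm F$. Conversely, let $g=BF$. Then $\lambda(F)=d^\pi(g)=\ip wg$ and $F-d^\pi(F)=\sum_{t\ge0}\{\cP^tg-d^\pi(g)\}$. Both have norm $\lesssim\norm g$. So does the constant $d^\pi(F)=\lambda(F)-\lambda\{F-d^\pi(F)\}$, which proves the first claim.

The block $M_{11}$ has eigenvalues of order one, and $M_{12}$ is bounded. Let $F$ be a unit vector in the span of $\Phi$, and put $g=\Pi BF$. Then $\norm g\asymp1$ and $J_2(g)\le C_0m^{1/(2\alpha)}$. Thus $\norm{g-g_{Lm}}\le CL^{-1/(2\alpha)}\le\norm g/2$ for large $L$. It follows that
\[
\ip{g_{Lm}}{BF}=\ip{g_{Lm}}g\ge\norm g^2/2,
\]
and so $|M_{12}F|\gtrsim1$. The Schur complement $M_{12}^\top M_{11}^{-1}M_{12}$ therefore has eigenvalues of order one, and block inversion bounds $M^{-1}$.
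\end{proof}

\begin{lemma}\label{l2}
Let $\cR=(nT)^{-1/(1+\alpha)}+(n\tau)^{-1/\alpha}$. For suitable $\gamma,\nu,c_1$, we have $\EE\norm{\hat F-F^\pi}^2\lesssim\cR$. Also, for every fixed $g\in L_2(\bar d_T)$,
\[
\EE\ip{\hat w-w}g^2\lesssim\frac{\norm g^2}{n\tau},\qquad
\EE\norm{\hat w-w}^2\lesssim(n\tau)^{\alpha-1},\qquad
\sup_z\EE\hat w(z)^2\lesssim1.
\]
\end{lemma}

\begin{proof}
For a random vector $X$ define two norms,
\[
[X]_F=(\EE|X|^2)^{1/2},\qquad[X]_w=\sup_{|v|=1}\{\EE(v^\top X)^2\}^{1/2}.
\]
Suppose a random symmetric matrix $W$ is independent of $X$ and satisfies $\EE|Wv|^2\le s^2|v|^2$ for all $v$. Then $[WX]\le s[X]$ in both norms. To see this, condition on $X$ for the first norm and on $W$ for the second.

Consider dimension $m$ and batch size $N$. We have $|\Psi_t|^2+|\Delta_t\Phi|^2\lesssim m$, so applying \eqref{var} to each coordinate gives
\begin{equation}\label{mat}
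\EE|(\hat M-M)v|^2\lesssim\frac m{N\tau}|v|^2 .
\end{equation}
At every level $m/(N\tau)\le24\nu c_1$, which we will make small.

Put $\theta^*=(0,F_m^\pi)$ in the system for $F$ and $\theta^*=(w_{Lm},-u_m)$ in the system for $w$. Let $\zeta=\hat b-\hat M\theta^*$. In the first system, the nonzero block of $\zeta$ is an average of the terms $\Psi_t\{\varepsilon_t+\Delta_t(F^\pi-F_m^\pi)\}$. The terms $\Psi_t\varepsilon_t$ are martingale differences. The average of the remaining terms has mean of norm $\lesssim a_m$ and total variance $\lesssim a_m^2m/(N\tau)$.

In the second system, $w=Bu$ and \eqref{ident} give
\[
\EE\zeta=\big(\ip\Psi{w-w_{Lm}-B(u-u_m)},\ \ip{B\Phi}{w-w_{Lm}}\big),
\]
which has norm $\lesssim a_m$. Since $w_{Lm}$ and $u_m$ are uniformly bounded, \eqref{var} gives $\Var(v^\top\zeta)\lesssim|v|^2/(N\tau)$. In the respective systems we therefore have
\begin{equation}\label{res}
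[\zeta]_F\lesssim a_m+\{m/(NT)\}^{1/2},\qquad[\zeta]_w\lesssim a_m+(N\tau)^{-1/2}.
\end{equation}

A step \eqref{step} changes $e=\theta-\theta^*$ to
\[
e^+=(\mathrm{Id}-\gamma M^2)e-\gamma\{(\hat M'-M)\hat M+M(\hat M-M)\}e+\gamma\hat M'\zeta .
\]
Take $\gamma=s_+^{-2}$ and $c_2=\gamma s_-^2/2$. Choose $\nu$ with $(1-c_2)^\nu\le2^{-1-1/(2\alpha)}$, and then choose $c_1$ small. By Lemma~\ref{l1}, \eqref{mat} and the independence of the batches, $[e^+]\le(1-c_2)[e]+C[\zeta]$ in both norms.

Let $E_i$ be the error norm at the end of level $i$, with $E_{-1}=0$. The initial error is bounded, and doubling the dimension moves $\theta^*$ by $O(a_m)$. Hence \eqref{res} gives
\[
E_i\le2^{-1-1/(2\alpha)}E_{i-1}+C(a_{2^i}+z_i),
\]
where $z_i^2=2^I/(nT)$ for $F$ and $z_i^2=2^{I-i}/(n\tau)$ for $w$. In both cases $a_{2^i}+z_i\le2^{(I-i)/(2\alpha)}(a_{2^I}+z_I)$. Summing a geometric series yields $E_I\lesssim a_{2^I}+z_I$. The number of participants used is $2\nu\sum_iN_i\le n/6+2\nu(I+1)$, which fits in one fold because $I\le\log_2(n\tau)$.

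The choice of the final dimension now gives the bound on $\hat F$. For $w$ it gives $[e]_w^2+\norm{w-w_{Lm}}^2\lesssim1/(n\tau)$ with $m\asymp(n\tau)^\alpha$. The three bounds on $\hat w$ follow by testing the first block of $e$ against $\ip\Psi g$, the coordinate vectors and $\Psi(z)$, respectively.
\end{proof}

Lemmas \ref{l1} and \ref{l2} give the bound on the Bellman error. Next, put $\tilde F=\hat F-F^\pi$ and $\xi_i=T^{-1}\sum_tw(Z_t^i)\varepsilon_t^i$. By \eqref{ident}, $\hat\eta_i-\eta^\pi=\xi_i+X_i-Y$, where
\[
X_i=\avg(\hat w-w)(Z_t^i)\varepsilon_t^i-\Big\{\avg\hat w(Z^i_t)\Delta_t^i\tilde F-\ip{\hat w}{B\tilde F}\Big\},\qquad Y=\ip{\hat w-w}{B\tilde F}.
\]
Given $(\hat F,\hat w)$, the $X_i$ in one fold are independent and centered. The first term of $X_i$ is a martingale average, and \eqref{var} applies to the second. Since $\hat w$ is independent of $\hat F$ and of participant $i$, Lemma~\ref{l2} gives
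\[
\EE X_i^2\lesssim\frac{(n\tau)^{\alpha-1}}T+\frac\cR\tau,\qquad\EE Y^2\lesssim\frac\cR{n\tau}.
\]
Let $\cR'=(n\tau)^{\alpha-1}+T\cR/\tau$. Combining the three folds,
\begin{equation}\label{lin}
nT\,\EE\Big(\hat\eta-\eta^\pi-\frac1n\sum_i\xi_i\Big)^2\lesssim\cR',\qquad T\,\EE(\hat\eta_i-\eta^\pi-\xi_i)^2\lesssim\cR'.
\end{equation}
For $\tau=1$ we have $\cR'=n^{\alpha-1}+\Gamma^{\alpha/(1+\alpha)}+\Gamma$. Since $\EE\xi_i^2=\sigma^2\lesssim1/T$, Theorem~\ref{t1} follows.

The variables $\sqrt T\xi_i$ are independent and centered, with variance bounded away from zero. Their fourth moments are bounded, by Azuma's inequality. Thus they obey Lyapunov's central limit theorem, and their sample variance is consistent. When $\cR'\to0$, \eqref{lin} transfers these two conclusions to $\hat\eta$ and $\hat\sigma$. This proves Theorem~\ref{t2}.\qed

\section*{Supplement B: Proof of Theorem \ref{t3}}

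For $\tau=T$ we have $\cR\lesssim(nT)^{-1/(1+\alpha)}$ and $\cR'\to0$. So it suffices to prove \eqref{var} with $\tau=T$, and we may assume that $T$ exceeds a constant. The variables $h_t-\EE(h_t\mid Z_t)$ are martingale differences. We may therefore also assume that $h$ depends only on $Z_t$.

Draw $A_{T+1}$ from $\pi^b$, and let $\cP_b$ be the transition operator of the chain $(Z_t)$. It is bounded on $L_2(\bar d_T)$ by Assumption~\ref{a1}. Let $v$ have mean zero under $\bar d_T$. Assumption~\ref{a2}, Jensen's inequality and $\pi\le\pi^b/p_{\min}$ give
\begin{align*}
\norm v^2&\le\norm{v-d^\pi(v)}^2\lesssim\norm{v-\cP v}^2\lesssim\avg\EE\{v(Z_t)-v(Z_{t+1})\}^2\\
&=2\ip v{v-\cP_bv}+T^{-1}\EE\{v(Z_{T+1})^2-v(Z_1)^2\}.
\end{align*}
The last term is at most $C\norm v^2/T$. For large $T$, then, $\ip v{v-\cP_bv}\gtrsim\norm v^2$ on the mean-zero subspace. The Lax--Milgram theorem on that subspace provides $v$ with $\norm v\lesssim\norm h$ such that $h-(v-\cP_bv)$ is constant. Up to an additive constant,
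\[
\sum_{t=1}^Th(Z_t)=v(Z_1)-v(Z_{T+1})+\sum_{t=1}^T\{v(Z_{t+1})-\cP_bv(Z_t)\}.
\]
The last sum is a martingale, so the variance is $\lesssim T\norm h^2$.\qed

\section*{Supplement C: Proof of Theorem \ref{t4}}

Constants in this supplement depend only on $(\alpha,K)$. In particular they do not depend on $p$.

\paragraph{Step 1: the target policy mixes.}
Let $P_a$ be the transition operator of $(x,j,\ell)$ under action $a$, and let $\bar P=(P_0+P_1)/2$. Norms in this step refer to uniform laws. First take $\varsigma=0$. For a function $v(x,j,\ell)$, write $v_\ell=v(\cdot,\cdot,\ell)$ and let $\bar v(x)$ be the average of $v_1$ over $j$. The map $\iota(x,j)=(U_jx,-j)$ is a measure-preserving involution. Hence $\bar P$ is self-adjoint, and expanding the squares shows that $\mathcal E_\mp=K\ip v{v\mp\bar Pv}$ equals
\[
\frac12\sum_{\ell<K}\norm{v_\ell\mp v_{\ell+1}}^2+\frac12\big(\norm{v_1}^2\mp\norm{\bar v}^2\big)+\frac14\norm{v_K\mp v_K\circ\iota}^2.
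\]
Note that $\norm{v_1}^2-\norm{\bar v}^2=\norm{v_1-\bar v}^2$. The triangle and Cauchy--Schwarz inequalities give
\[
\max_\ell\norm{v_\ell}^2\le2K\mathcal E_+,\qquad\max_\ell\norm{v_\ell-\bar v}^2\le2K\mathcal E_-,\qquad\norm{\bar v-\bar v\circ\iota}^2\le24K\mathcal E_-.
\]
By \eqref{lps}, $\norm{\bar v-\bar v\circ\iota}^2\ge2(1-\sqrt5/3)\Var(\bar v)$. So $\Var(v)$ is at most an absolute constant times $K\min(\mathcal E_-,\mathcal E_+)$. It follows that $\bar P$ has norm at most $\beta=1-c_*/K^2$ on mean-zero functions, where we may take $c_*\le1/2$.

Jitter is a mean-preserving contraction, so the bound holds for all $\varsigma$. Rotations and jitter preserve the spherical harmonics of each degree. The same bound therefore holds in the Sobolev norm.

\paragraph{Step 2: the stack stays short.}
Let $k_t$ be the size of the stack. Set $D_t=2Kk_t+1-\ell_t$ if the top entry is $-j_t$, and $D_t=2Kk_t+\ell_t$ otherwise. Adjacent stack entries are never opposite. Checking the moves shows that $D_t$ is a birth and death chain on $\{1,2,\dots\}$:
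\begin{itemize}
\item From $D\le K$ it moves up or down with probability $1/2$ each, holding at $1$.
\item From $D>K$ it moves up with probability $p$ and down with probability $1-p$, with one exception. For $k\ge1$, the move $2Kk\to2Kk+1$ has probability $5p/6$ and its reverse has probability $(1-p)/6$. The remaining mass holds.
\end{itemize}
Let $\mu$ be the reversible measure with $\mu=1$ on $\{1,\dots,K\}$. Then $\mu(K+1)\le1$. Stack size $k\ge1$ corresponds to the $2K$ values $(2k-1)K<D\le(2k+1)K$. At these values, detailed balance gives
\[
\mu(D)\le5^k\{p/(1-p)\}^{2K(k-1)}=5\rho^{k-1}.
\]
The law of $D_1$ is at most $\mu/K$, and by invariance so is the law of each $D_t$. Since $\rho\le1/2$,
\begin{equation}\label{tail}
\Pr(k_t>k)\le20\rho^k\qquad\text{for all }t\ge1,\ k\ge0.
\end{equation}

\paragraph{Step 3: the assumptions hold.}
By \eqref{tail}, $D_t\le13K$ with probability at least $1/2$. From there, any prescribed $(j,\ell)$ with an empty stack can be reached in exactly $14K$ moves: descend to $D=1$, hold there while drawing the label $j$, and climb to $\ell$. Each move has probability at least $1/12$. For $t\le14K$, such a state is reached from the uniform initial law by holding and climbing alone. With an empty stack the coin is fair. Thus every value of $(j_t,\ell_t,A_t)$ has probability at least $c$, uniformly in $t$.

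Given all labels, counters and actions, $x_t$ is uniform, and $y_t$ has mean $f(x_t)$ given $x_t$. The $\lambda$-density of $d^\pi$ is $1+yf(x)$. That of $\bar d_T$ is $1+yf(x)$ times a function of $(j,\ell,a)$ bounded above and below. This gives Assumption~\ref{a1}(ii) and shows that $w$ is a bounded function of $(j,\ell,a)$. Assumption~\ref{a1}(iii) follows from the addition theorem for spherical harmonics.

For a state-action function $F$, put $\bar F=\frac14\sum_{y,a}\{1+yf(x)\}F$. Then
\[
(\cP^tF)(x,j,\ell,y,a)=(P_a\bar P^{t-1}\bar F)(x,j,\ell),\qquad d^\pi(F)=\int\bar F,
\]
so Step 1 gives Assumption~\ref{a2}. The norms $J_1$ and $J_2$ are equivalent to the Sobolev norm, and $\cH$ is an algebra because $1/\alpha>1$. Hence $B$ is bounded on $\cF=\cG$. As $\Pi$ is the identity, Assumption~\ref{a3}(ii) holds with $\kappa=1$.

By Step 1, $Q^\pi=P_a\sum_{t\ge0}\bar P^t(f-\eta^\pi)$ has bounded Sobolev norm. Up to a bounded constant, $u=\sum_{t\ge0}\{\cP^tw-d^\pi(w)\}$, which is a bounded function of $(j,\ell,a)$. This gives Assumptions \ref{a3}(i) and (iii). Finally, $Q^\pi$ does not involve $y$, so $\EE(\varepsilon_t^2\mid Z_t)\ge3/4$. Since $\norm w\ge1$, part (i) follows.

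\paragraph{Step 4: most of the sphere is rarely visited.}
Let $m=\lceil C_1\Upsilon^{-\alpha/(1+\alpha)}\rceil$, where $C_1$ is a large constant. Since $1/(nT)\le\Upsilon\le2$, we have $C_1/2\le m\lesssim nT$. Choose $m$ disjoint caps of radius $2h$, with $h\asymp m^{-1/2}$. In cap $b$ place a smooth bump $0\le\varphi_b\le1$, supported within distance $h$ of the center. Take the bumps to be rotations of one another, with $\int\varphi_b\asymp1/m$ and $k$th derivatives of order $h^{-k}$. Put
\[
f=\epsilon\sum_{b=1}^m\omega_b\varphi_b,\qquad\epsilon=c_0m^{-1/(2\alpha)},
\]
where the $\omega_b$ are independent uniform signs. The Sobolev norm of $f$ of integer order $k$ is $O(\epsilon h^{-k})$. By interpolation, $\norm f_\cH\le1$ for a small $c_0\le1/2$ that does not depend on $C_1$.

Let $N_b$ count the pairs $(i,t)$, $t\le T+1$, for which $x_t^i$ lies in the support of $\varphi_b$. Call cap $b$ \emph{heavy} if $N_b\epsilon^2>1/800$. We claim that the expected number of heavy caps is at most $m/20$ when $C_1$ is large. Note that $\epsilon^2\le m\Upsilon/C_1$.

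If $\Gamma\le1$, then $nT\Upsilon\le2$, so the number of heavy caps is at most $1600nT\epsilon^2\le3200m/C_1$.

Suppose $\Gamma>1$, and let $k=\lceil\log\Gamma/\log(\Lambda/\rho)\rceil$. Rotations are isometries. Hence $x_t^i$ lies within $T\varsigma\le h$ of the point obtained by applying the rotations on the stack to $x_1^i$. There are at most $2\cdot5^k$ stacks of size at most $k$. So at most $2n5^k$ bumps are ever visited at a time when the stack has size at most $k$. By \eqref{tail}, the expected number of pairs $(i,t)$ with a larger stack is at most $40nT\rho^k$. The expected number of heavy caps is thus at most
\begin{equation}\label{heavy}
2n5^k+32000\,nT\rho^k\epsilon^2.
\end{equation}
The choice of $k$ gives $\Gamma\rho^k\le\Lambda^k\le\Lambda\Gamma^\vartheta$. Also $nT=n^{1+1/\alpha}\Gamma$ and $\Upsilon\le2n^{-1-1/\alpha}\Gamma^{-\vartheta}$. Therefore
\[
nT\rho^k\le(n5^k)^{1+1/\alpha}\le2\Lambda/\Upsilon.
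\]
Both terms in \eqref{heavy} are then $O(m/C_1)$, which proves the claim.

\paragraph{Step 5: the posterior remains diffuse.}
The positions, labels, counters and actions are jointly independent of $\omega$. Given them, the likelihood is $\prod_{i,t}\{1+y_t^if(x_t^i)\}/2$, which factors over caps. So the $\omega_b$ are independent under the posterior.

Fix the positions and a cap $b$ that is not heavy. The two possible laws of the outcomes in that cap have Kullback--Leibler divergence at most $4N_b\epsilon^2$. By Pinsker's inequality, their total variation distance is at most $1/20$. This distance equals the conditional mean of $|\EE(\omega_b\mid\text{data})|$. With Step 4, it follows that
\[
V=\sum_b\Var(\omega_b\mid\text{data})\qquad\text{satisfies}\qquad\EE(m-V)\le m/10.
\]
By Markov's inequality, $V\ge m/2$ with probability at least $4/5$. On this event, the Berry--Esseen theorem bounds the posterior probability that $\sum_b\omega_b$ lies in any interval of length $2s\sqrt m$ by an absolute constant times $s+m^{-1/2}$. This is at most $1/4$ for small $s$ and large $C_1$. Now $\eta^\pi=\epsilon(\int\varphi_1)\sum_b\omega_b$. Every estimator therefore has squared error $\gtrsim\epsilon^2/m\asymp\Upsilon$ with probability at least $3/5$ under the prior. This is the first bound in (ii).

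For the second, let $B_0$ be the operator $B$ at $f=0$. Since $F^\pi$ does not involve $y$, we have $B_0F^\pi=r$. By Lemma~\ref{l1},
\[
\norm{r-B\check F}\gtrsim\norm{F^\pi-\check F}_{L_2(\lambda)}\gtrsim\norm{r-B_0\check F}_{L_2(\lambda)},
\]
and $B_0\check F$ is a function of the data. At action $0$ we have $r=\epsilon\sum_b\omega_b\tilde\varphi_b(x)$, where $\tilde\varphi_b$ is $\varphi_b$ averaged over the jitter. This function is supported in cap $b$ and has the same integral as $\varphi_b$, so $\int\tilde\varphi_b^2\gtrsim1/m$. The Bayes risk for $r$ is at least its expected integrated posterior variance. That is $\gtrsim\epsilon^2\EE V/m\gtrsim\Upsilon^{1/(1+\alpha)}$.\qed

\section*{Supplement D: Proof of Proposition \ref{p1}}

Divide each trajectory into $\lfloor T/(k+1)\rfloor$ disjoint blocks $\{t,\dots,t+k\}$. For each block form
\[
X=R_{t+k+1}\prod_{v=t+1}^{t+k}\frac{\pi(A_v\mid S_v)}{\pi_v^b(A_v\mid H_v)},
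\]
and average over blocks and participants. Successive conditioning gives $\EE(X\mid H_t,A_t)=\cP^kr(Z_t)$ and $\EE X^2\le C_0^2\chi^k$. The variables $X-\cP^kr(Z_t)$ are martingale differences across blocks, so their average has second moment $\lesssim k\chi^k/(nT)$. The average of $\cP^kr(Z_t)-\eta^\pi$ has second moment $\lesssim\beta^{2k}$, by Jensen's inequality and Assumptions \ref{a1} and \ref{a2}.\qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Azar, Y., Broder, A., Karlin, A., Linial, N. and Phillips, S. (1996). Biased random walks. \emph{Combinatorica} 16.
\item Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in \emph{J. Complexity} 31 (2015).
\item Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sbornik} 73.
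\item Blanchet, J., Chen, H., Lu, Y. and Ying, L. (2023). When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. arXiv:2305.16527.
\item Bornemann, F. and Deuflhard, P. (1996). The cascadic multigrid method for elliptic problems. \emph{Numer. Math.} 75.
\item Chen, X. and Qi, Z. (2022). On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. arXiv:2201.06169.
\item Efron, B. (1971). Forcing a sequential experiment to be balanced. \emph{Biometrika} 58.
\item Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Ann. Statist.} 51.
\item Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.
\item Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. \emph{Oper. Res.} 70.
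\item Liao, P., Klasnja, P. and Murphy, S. (2021). Off-policy estimation of long-term average outcomes with applications to mobile health. \emph{J. Amer. Statist. Assoc.} 116.
\item Liao, P., Qi, Z., Wan, R., Klasnja, P. and Murphy, S. (2022). Batch policy learning in average reward Markov decision processes. \emph{Ann. Statist.} 50.
\item Lubotzky, A., Phillips, R. and Sarnak, P. (1986, 1987). Hecke operators and distributing points on the sphere, I and II. \emph{Comm. Pure Appl. Math.} 39 and 40.
\item Luo, Y., Zhou, P., Qin, Z., Wang, J., Fu, Z., Liu, Y. and Chen, C. (2026). Revealing after overwriting: an exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063.
\item Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Shi, C., Zhang, S., Lu, W. and Song, R. (2022). Statistical inference of the value function for reinforcement learning in infinite-horizon settings. \emph{J. R. Stat. Soc. B} 84.
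\item Sutton, R., Szepesv\'ari, C. and Maei, H. (2008). A convergent $O(n)$ temporal-difference algorithm for off-policy learning with linear function approximation. \emph{Advances in Neural Information Processing Systems} 21.
\item Tu, S., Frostig, R. and Soltanolkotabi, M. (2024). Learning from many trajectories. \emph{J. Mach. Learn. Res.} 25.
\end{list}

\end{document}
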